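\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problemassumption}{Problem Assumption}[section]
\newtheorem{modelassumption}{Model Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\hpartial}{\widehat{\partial}}
\DeclareMathOperator{\prox}{prox}

\title{An Interior-Point Trust-Region Method with Optimal Complexity for Nonsmooth Regularized Bound-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+h$ over the nonnegative orthant, where $f$ is smooth, $h$ is lower semi-continuous, and neither is assumed convex. Leconte and Orban proved that their interior-point trust-region method converges under hypotheses on the iterates, without a rate. We give a variant that needs none of those hypotheses to reach an approximate KKT point, and that uses the proximal operator of $h$ alone. It returns a strictly feasible $\eps$-KKT point after $O(\eps^{-2})$ objective and gradient evaluations, which is optimal. We also determine how many proximal evaluations the problem requires. The method uses $O(\eps^{-3})$ if $h$ is Lipschitz, and $O(\eps^{-1-2/p})$ if $h$ is H\"older continuous of order $p$ at small distances. No randomized algorithm does better, even when $f=0$. For nonnegative $f$ and $h$ with initial objective value $F_0$, the worst-case number is $\exp(2F_0/\eps)$ up to a factor $O(\eps^{-2})$. The upper bounds do not depend on the dimension.
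\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{eq:nlp}
 \underset{x\in\R^n}{\text{minimize}}\ \ F(x):=f(x)+h(x)\quad\text{subject to}\ \ x\ge0,
\end{equation}
in which $\nabla f$ is Lipschitz continuous with constant $L$, and $h:\R^n\to\R\cup\{+\infty\}$ is proper and lower semi-continuous (lsc). We assume no convexity.

Leconte and Orban \cite{LO} solve \eqref{eq:nlp} with RIPM, which applies a proximal trust-region method to a sequence of barrier subproblems. Their main result \cite[Section~5.3]{LO} is that the outer iterations produce approximate KKT points whose limit points are stationary. It gives no rate, and it rests on three hypotheses about the run. The trust-region radii must stay bounded away from zero as the barrier parameter vanishes. The tolerances must be small compared to the distance from the inner iterates to the boundary. The multipliers must have a limit point. The version with a primal-dual stopping test also needs a convex model of $h$ \cite[Section~5.4]{LO}. In addition, each step uses the proximal operator of $h$ plus the indicator of a box, which may be unavailable if $h$ is not separable.

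We improve that result for a variant of RIPM. We truncate the barrier, keep it exact in the model, and compute the Cauchy point by a run of proximal-gradient steps during which $\nabla f$ is frozen. Let $D$ be the initial objective gap, and let $\eps_p$ and $\eps_d$ be the complementarity and stationarity tolerances. Theorem~\ref{thm:main} shows that the method returns an $(\eps_p,\eps_d)$-KKT point after $O(1+LD\eps_d^{-2})$ evaluations of $f$ and $\nabla f$, whatever $n$ and $\eps_p$ are. The stopping test is the primal-dual residual. The theorem needs no convexity, no constraint qualification and no hypothesis on the iterates. Corollary~\ref{cor:limit} recovers the stationarity of limit points and gives conditions under which the multipliers are bounded.

We then bound the number of evaluations of the proximal operator of $h$ (Theorems~\ref{thm:upper-mod} and~\ref{thm:upper-lsc}), and prove lower bounds that hold for all randomized algorithms (Theorems~\ref{thm:lower-mod} and~\ref{thm:lower-lsc}). For $\eps_p=\eps_d=\eps\to0$, the results are as follows.
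\begin{center}
\begin{tabular}{lll}
\hline
Problem class & Our method & Any algorithm\\ \hline
$h$ Lipschitz & $O(\eps^{-3})$ & $\Omega(\eps^{-3})$\\
$h$ with modulus $G(s^p+s)$, $0<p<1$ & $O(\eps^{-1-2/p})$ & $\Omega(\eps^{-1-2/p})$\\
$h$ lsc, $f,h\ge0$, $F(x_0)\le F_0$ & $O(\eps^{-2}\exp(2F_0/\eps))$ & $\Omega(\exp(2F_0/\eps))$\\ \hline
\end{tabular}
\end{center}
In the hard instances, $f=0$ and the difficulty comes from a single bound. Thus, among all methods that access $h$ and the bounds separately, a logarithmic barrier method has the best possible exponent in each of the three classes.

\subsubsection*{Related research}

The method TR of Aravkin, Baraldi and Orban \cite{ABO} has $O(\eps^{-2})$ complexity. It applies to \eqref{eq:nlp} if the bounds can be absorbed into the proximal operator. De Marchi and Themelis \cite{DMT} apply backtracking proximal-gradient steps to barrier subproblems. They allow nonlinear constraints, assume that $h$ is continuous on its domain, and prove asymptotic convergence. Our Cauchy point is built from steps of the same kind. Azmi and De Marchi \cite{ADM} obtain complexity bounds for such a scheme with conic constraints. Their $h$ is convex, and they assume a bound on the barrier curvature along the inner iterations.

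When $h=0$, complexity bounds for interior methods appear in \cite{HLY,DS,LUR}. For convex $h$, Lin, Ma and Xu \cite{LMX} reach $\eps^{-5/2}$, up to logarithms, with a penalty method whose iterates may be infeasible. Liu, Lin and Xu \cite{LLX} prove lower bounds for convex regularizers with affine constraints.

Several ingredients of our method are known. Attouch and Wets \cite{AW} truncate the logarithmic barrier, and Jiang et al.\ \cite{LUR} subtract its tangent at the starting point; we do both. Taking many proximal steps per gradient is the idea of gradient sliding \cite{Lan}. Trading H\"older continuity for an additive error is a device of universal methods \cite{Nes}.

Our lower bounds use a chain function with randomly rotated directions, as in Woodworth and Srebro \cite{WS} and Carmon et al.\ \cite{CDHS}. Li and Pan \cite{LP} and Kornowski \cite{Kor} give lower bounds for nonconvex Lipschitz functions with subgradient oracles. Those do not apply here, because a proximal evaluation solves a global problem with a step length chosen by the algorithm. The new feature of our construction is that long proximal steps are forced to land far from the bound, where the chain is stretched so much that they reveal only one direction.

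\subsubsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e$ for the vector of ones, $e_i$ for the $i$-th coordinate vector, and $t_+=\max(t,0)$. Vector inequalities are componentwise. The indicator of a set $C$ is $\chi(\cdot\mid C)$.

\section{Background}

We follow \cite{RW}. If $h(x)$ is finite, the Fr\'echet subdifferential $\hpartial h(x)$ consists of the $v$ for which $h(y)\ge h(x)+v^T(y-x)+o(\|y-x\|)$. Consider sequences $x_k\to x$ with $h(x_k)\to h(x)$ and $v_k\in\hpartial h(x_k)$. The limits of $v_k$ form the limiting subdifferential $\partial h(x)$. The limits of $\lambda_kv_k$ with $\lambda_k\searrow0$ form the horizon subdifferential $\partial^\infty h(x)$. If $\tilde h$ is differentiable at $x$, the definition gives
\begin{equation}\label{eq:touch}
 h\le\tilde h\ \text{ and }\ h(x)=\tilde h(x)\quad\Longrightarrow\quad\hpartial h(x)\subseteq\{\nabla\tilde h(x)\}.
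\end{equation}

For $\nu>0$, $\prox_{\nu h}(y)$ is the set of minimizers of $h+\|\cdot-y\|^2/(2\nu)$. Each of its elements $w$ satisfies $(y-w)/\nu\in\hpartial h(w)$. We say that $h$ is prox-bounded if $h\ge-c(1+\|\cdot\|^2)$ for some $c>0$. In that case, $\prox_{\nu h}(y)$ is nonempty for all $y$ and all $\nu<1/(2c)$, because the function minimized is proper, lsc and coercive.

\section{Stationarity}

The KKT conditions of \eqref{eq:nlp} are
\begin{equation}\label{eq:kkt}
 0\in\nabla f(x)-z+\partial h(x),\qquad x\ge0,\quad z\ge0,\quad x_iz_i=0\ \text{ for all } i.
\end{equation}
The constraint qualification (CQ) at $x$ requires that $\partial^\infty h(x)$ contain no nonzero $v\ge0$ with $x_iv_i=0$ for all $i$. It holds if $h$ is Lipschitz near $x$. We measure accuracy as in \cite[Section~5.3]{LO}.

\begin{definition}\label{def:kkt}
A point $x\ge0$ is an \emph{$(\eps_p,\eps_d)$-KKT point} if some $z\ge0$ and $v\in\partial h(x)$ satisfy $\|\nabla f(x)-z+v\|\le\eps_d$ and $\max_ix_iz_i\le\eps_p$.
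\end{definition}

\section{Barrier methods}\label{sec:barrier}

The next assumption is in force throughout this section.

\begin{problemassumption}\label{asm:problem}
The function $h$ is prox-bounded, and we are given $x_0>0$ such that $D:=F(x_0)-\inf_{x\ge0}F(x)$ is finite.
\end{problemassumption}

Prox-boundedness only serves to make the proximal operator meaningful. If it fails, one can use $h+\chi(\cdot\mid\R^n_+)$ instead. That function is prox-bounded because $D<\infty$ and $\nabla f$ is Lipschitz, and it has the same subgradients as $h$ at every $x>0$.

\subsection{Barrier subproblem}

Let $r:=\min_i(x_0)_i$. For $\mu>0$, define
\[
 \phi_\mu(x):=\mu\sum_{i=1}^n\beta(x_i/r),\qquad
 \beta(t):=\begin{cases}+\infty& \text{if }t\le0,\\ t-1-\log t&\text{if }0<t\le1,\\ 0&\text{if }t\ge1.\end{cases}
\]
Then $\phi_\mu\ge0$ and $\phi_\mu(x_0)=0$. The barrier subproblem is to minimize $\Phi_\mu:=F+\phi_\mu$. At $x>0$, the multiplier estimate $z_\mu(x):=-\nabla\phi_\mu(x)$ satisfies
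\begin{equation}\label{eq:z}
 z_\mu(x)_i=\mu\,(1/x_i-1/r)_+,\qquad 0\le x_i\,z_\mu(x)_i\le\mu.
\end{equation}
Given an iterate $x$ and a symmetric matrix $B$, our model and first-order decrease are
\begin{align*}
 m(s)&:=f(x)+\nabla f(x)^Ts+\tfrac12s^TBs+(\phi_\mu+h)(x+s),\\
 \xi(y)&:=(\phi_\mu+h)(x)-(\phi_\mu+h)(y)-\nabla f(x)^T(y-x).
\end{align*}

Algorithm~\ref{alg:cauchy} computes the Cauchy point. Each execution of its line~\ref{line:prox} is a \emph{call}. The variable $\zeta>0$ estimates the size of the multipliers and keeps its value from one run to the next.

\begin{algorithm}[ht]
\caption{Cauchy point at $x$, for given $\mu$, $\eps$ and $\Delta$.}\label{alg:cauchy}
\begin{algorithmic}[1]
\State Set $y:=x$.
\Loop
 \State Set $a:=\min(\mu/\zeta,\ \min_iy_i)$ and $\nu:=\min(\Delta/\eps,\ a^2/(8\mu))$.
 \State\label{line:prox} Compute $w\in\prox_{\nu h}\big(y-\nu(\nabla f(x)-z_\mu(y))\big)$.
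 \If{there is no such $w$, or $\min_iw_i<a/2$}
   \State Double $\zeta$. \Comment{rejected call}
 \ElsIf{$\xi(w)\ge\eps\Delta/16$}
   \State \Return the \emph{descent point} $w$.
 \ElsIf{$\|w-y\|\le\nu\eps/2$}
   \State \Return the \emph{candidate} $w$, with $v:=z_\mu(y)-\nabla f(x)-(w-y)/\nu$.
 \Else
   \State Set $y:=w$. \Comment{intermediate call}
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the complete method. The index $k$ counts outer iterations and $j$ counts inner iterations. A proximal step cannot be confined to a ball, so line~\ref{line:step} enlarges the trust region to contain the Cauchy point. In particular, $s=w-x$ is always admissible.

\begin{algorithm}[ht]
\caption{Interior-point trust-region method.}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $\alpha>0$ and positive nonincreasing sequences $\{\mu_k\}$ and $\{\eps_k\}$.
\State Set $x_{0,0}:=x_0$ and $\zeta:=\eps_0$.
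\For{$k=0,1,\dots$}
 \State Set $\mu:=\mu_k$, $\eps:=\eps_k$ and $\Delta_{k,0}:=\alpha\eps$.
 \For{$j=0,1,\dots$}
  \State Run Algorithm~\ref{alg:cauchy} with $x:=x_{k,j}$ and $\Delta:=\Delta_{k,j}$.
  \If{$w$ is a candidate and $\|\nabla f(w)-z_\mu(w)+v\|\le\eps$}
    \State Set $(\bar x_k,\bar z_k,\bar v_k):=(w,z_\mu(w),v)$ and $x_{k+1,0}:=x$, and leave the inner loop.
  \ElsIf{$w$ is a descent point}
    \State\label{line:step} Set $\widehat\Delta:=\max(\Delta,\|w-x\|)$ and choose $B=B_{k,j}$.
    \State Choose $s$ with $\|s\|\le\widehat\Delta$ and $m(s)\le m(w-x)$.
    \State Declare the iteration \emph{successful} if $\Phi_\mu(x)-\Phi_\mu(x+s)\ge\xi(w)/2$.
  \EndIf
  \State If successful, set $x_{k,j+1}:=x+s$ and choose $\Delta_{k,j+1}\in[\Delta,\min(2\Delta,\alpha\eps)]$.
  \State Otherwise, the iteration is \emph{unsuccessful}: set $x_{k,j+1}:=x$ and $\Delta_{k,j+1}:=\Delta/2$.
 \EndFor
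\EndFor
\end{algorithmic}
\end{algorithm}

We also assume the following in the rest of this section.

\begin{modelassumption}\label{asm:model}
There is a nondecreasing sequence $\{M_k\}$ with $\|B_{k,j}\|\le M_k$ for all $k$ and $j$. We write $\Lambda_k:=L+2M_k+1/\alpha$.
\end{modelassumption}

\subsection{Convergence of the inner iterations}

\begin{lemma}\label{lem:cauchy}
Let $x>0$ with $h(x)$ finite. Algorithm~\ref{alg:cauchy} terminates with $w>0$, and the following hold.
\begin{enumerate}
\item Every call that is not rejected satisfies $\xi(w)-\xi(y)\ge\|w-y\|^2/(4\nu)$. Every intermediate call has $\nu=a^2/(8\mu)$ and $\xi(w)-\xi(y)\ge\nu\eps^2/16$.
\item At all times, $0\le\xi(y)<\eps\Delta/16$ and $\|y-x\|\le\Delta/2$.
\item A descent point satisfies $\xi(w)\ge\eps\widehat\Delta^2/(16\Delta)$.
\item A candidate satisfies $\|w-x\|\le\Delta$, $v\in\hpartial h(w)$ and $\|\nabla f(x)-z_\mu(w)+v\|\le\eps/2$.
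\end{enumerate}
\end{lemma}

\begin{proof}
Let $d:=w-y$. Comparing $w$ with $y$ in the proximal problem gives
\begin{equation}\label{eq:prox-ineq}
 h(w)+(\nabla f(x)-z_\mu(y))^Td+\|d\|^2/(2\nu)\le h(y).
\end{equation}
If the call is not rejected, the components of $y$ and $w$ lie in $[a/2,\infty)$. On that interval, $t\mapsto\mu(1/t-1/r)_+$ is nonincreasing and Lipschitz with constant $4\mu/a^2\le1/(2\nu)$. Hence
\[
 \phi_\mu(w)\le\phi_\mu(y)-z_\mu(y)^Td+\|d\|^2/(4\nu).
\]
Adding \eqref{eq:prox-ineq} gives $\xi(w)-\xi(y)\ge\|d\|^2/(4\nu)$.

An intermediate call has $\|d\|>\nu\eps/2$, so it increases $\xi$ by at least $\eps\|d\|/8\ge\nu\eps^2/16$. It also has $\xi(w)<\eps\Delta/16$, while $\xi$ starts from $\xi(x)=0$. This forces $\nu<\Delta/\eps$, and hence $\nu=a^2/(8\mu)$. Summing over the intermediate calls gives $\|y-x\|\le8\xi(y)/\eps\le\Delta/2$. Parts 1 and 2 follow.

Part 3 is immediate if $\widehat\Delta=\Delta$. Otherwise, $\|d\|\ge\widehat\Delta/2$ by part 2, and part 1 gives $\xi(w)\ge\widehat\Delta^2/(16\nu)\ge\eps\widehat\Delta^2/(16\Delta)$.

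For a candidate, $\|d\|\le\nu\eps/2\le\Delta/2$, so $\|w-x\|\le\Delta$. The inclusion $v\in\hpartial h(w)$ is the optimality condition of the proximal problem. Moreover,
\[
 \nabla f(x)-z_\mu(w)+v=z_\mu(y)-z_\mu(w)-d/\nu.
\]
The $i$-th component of this vector is $(c_i-1/\nu)d_i$ for some $c_i\in[0,1/(2\nu)]$. Its norm is therefore at most $\|d\|/\nu\le\eps/2$.

It remains to prove termination. By part 2, the points $y$ lie in a fixed ball and $(\phi_\mu+h)(y)$ is bounded above. Both $\phi_\mu$ and $h$ are bounded below on that ball, so $h(y)$ and $\phi_\mu(y)$ are bounded. Hence $\min_iy_i\ge\kappa$ for some $\kappa>0$, and $z_\mu(y)$ is bounded. By prox-boundedness and \eqref{eq:prox-ineq}, there is $\bar\nu>0$ such that $w$ exists and $\|d\|\le\kappa/2$ whenever $\nu\le\bar\nu$. Such a call has $w_i\ge y_i/2\ge a/2$ for all $i$, and is not rejected. Because $\nu\le\mu/(8\zeta^2)$, only finitely many calls are rejected. Thus $\nu$ is bounded away from zero, and parts 1 and 2 allow only finitely many intermediate calls.
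\end{proof}

The barrier is exact in the model, so the radius below which a step is accepted does not involve its curvature.

\begin{lemma}\label{lem:radius}
An iteration with $\Delta_{k,j}\le\eps_k/(16\Lambda_k)$ is successful or ends the inner loop. Consequently, $\Delta_{k,j}\ge\eps_k/(32\Lambda_k)$ for all $j$.
\end{lemma}

\begin{proof}
For a candidate, Lemma~\ref{lem:cauchy} gives $\|\nabla f(w)-z_\mu(w)+v\|\le\eps/2+L\Delta\le\eps$. For a descent point,
\[
 \Phi_\mu(x+s)\le m(s)+\tfrac12(L+M_k)\widehat\Delta^2\le m(w-x)+\tfrac12(L+M_k)\widehat\Delta^2\le\Phi_\mu(x)-\xi(w)+\tfrac12\Lambda_k\widehat\Delta^2,
\]
and $\frac12\Lambda_k\widehat\Delta^2\le\eps\widehat\Delta^2/(32\Delta)\le\xi(w)/2$. The last claim follows from the update rule and $\Delta_{k,0}\ge\eps_k/\Lambda_k$.
\end{proof}

\begin{proposition}\label{prop:inner}
The $k$-th inner loop ends after a finite number $T_k$ of iterations. With $D_k:=\Phi_{\mu_k}(x_{k,0})-\Phi_{\mu_k}(x_{k+1,0})$, we have
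\begin{equation}\label{eq:inner}
 T_k\le2048\,\Lambda_kD_k\eps_k^{-2}+\log_2(64\alpha\Lambda_k),\qquad
 \sum_j\Delta_{k,j}\le2\alpha\eps_k+96D_k/\eps_k .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal S$ and $\mathcal U$ be the sets of successful and unsuccessful iterations. Each $j\in\mathcal S$ decreases $\Phi_{\mu_k}$ by at least $\eps_k\Delta_{k,j}/32\ge\eps_k^2/(1024\Lambda_k)$. As $\Phi_{\mu_k}$ is bounded below, $\mathcal S$ is finite. Lemma~\ref{lem:radius} and the update rule give $|\mathcal U|\le|\mathcal S|+\log_2(32\alpha\Lambda_k)$, so the loop ends. The first bound follows from $T_k=|\mathcal S|+|\mathcal U|+1$ and $|\mathcal S|\le1024\Lambda_kD_k\eps_k^{-2}$.

The last radius is at most $\alpha\eps_k+\sum_{\mathcal S}\Delta_{k,j}-\frac12\sum_{\mathcal U}\Delta_{k,j}$. Hence the sum of all radii is at most $2\alpha\eps_k+3\sum_{\mathcal S}\Delta_{k,j}$. Finally, $\sum_{\mathcal S}\Delta_{k,j}\le32D_k/\eps_k$.
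\end{proof}

\subsection{Convergence of the outer iterations}

Since $0\le\phi_{\mu_{k+1}}\le\phi_{\mu_k}$ and $\phi_{\mu_0}(x_0)=0$, the decreases $D_k$ telescope:
\begin{equation}\label{eq:telescope}
 F(x_{k,j})\le\Phi_{\mu_k}(x_{k,j})\le F(x_0),\qquad\sum_kD_k\le D.
\end{equation}

\begin{theorem}\label{thm:main}
Let Problem Assumption~\ref{asm:problem} and Model Assumption~\ref{asm:model} hold. For every $K\ge0$, Algorithm~\ref{alg:main} produces $\bar x_K>0$, $\bar z_K\ge0$ and $\bar v_K\in\hpartial h(\bar x_K)$ such that
\[
 \|\nabla f(\bar x_K)-\bar z_K+\bar v_K\|\le\eps_K,\qquad\max_i\,(\bar x_K)_i(\bar z_K)_i\le\mu_K .
\]
In particular, $\bar x_K$ is a $(\mu_K,\eps_K)$-KKT point. The total number of inner iterations up to that point is at most
\begin{equation}\label{eq:T}
 T:=2048\,\Lambda_KD\,\eps_K^{-2}+(K+1)\log_2(64\alpha\Lambda_K),
\end{equation}
and each of $f$ and $\nabla f$ is evaluated at most $T+1$ times.
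\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:inner}, the stopping test, Lemma~\ref{lem:cauchy} and \eqref{eq:z}. Summing the first bound of \eqref{eq:inner} and using \eqref{eq:telescope} gives \eqref{eq:T}. After the evaluations at $x_0$, each inner iteration needs at most one new value of $f$ and one of $\nabla f$.
\end{proof}

For example, $K=0$, $\mu_0=\eps_p$, $\eps_0=\eps_d$, $B=0$ and $\alpha=1/L$ give $T=4096LD\eps_d^{-2}+7$. Geometrically decreasing parameters only add a logarithmic term, and any other fixed $\alpha$ gives the same order in $\eps_d$.

This order is optimal. By \cite[Theorem~2]{CDHS}, there is a universal $c>0$ with the following property. In sufficiently high dimension, a randomized method needs $cLD\eps^{-2}$ evaluations to find, with probability $1/2$, a point where $\|\nabla\tilde f\|\le\eps$, for some $\tilde f$ with $L$-Lipschitz gradient and $\tilde f(0)-\inf\tilde f\le D$. Take $h=0$, $x_0=e$ and $f(x^+,x^-)=\tilde f((x^+-x^-)/\sqrt2)$. Then $\|\nabla f-z\|\ge\|\nabla\tilde f\|/\sqrt2$ for all $z\ge0$, so the lower bound carries over to \eqref{eq:nlp}.

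\begin{corollary}\label{cor:limit}
Let $\mu_k\to0$ and $\eps_k\to0$, and let $\bar x_k\to x^*$ along a subsequence $\mathcal K$.
\begin{enumerate}
\item Suppose that every limit point of $\{\bar v_k\}_{\mathcal K}$ lies in $\partial h(x^*)$. Then $(x^*,z^*)$ satisfies \eqref{eq:kkt} for every limit point $z^*$ of $\{\bar z_k\}_{\mathcal K}$.
\item Suppose that $h(\bar x_k)\to h(x^*)<\infty$ along $\mathcal K$ and that the CQ holds at $x^*$. Then $\{\bar z_k\}_{\mathcal K}$ is bounded and the hypothesis of part 1 holds. In particular, $x^*$ is a KKT point.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\bar v_k-\bar z_k\to-\nabla f(x^*)$ and $(\bar x_k)_i(\bar z_k)_i\to0$ along $\mathcal K$, which gives part 1. In part 2, the hypothesis of part 1 holds by definition of $\partial h$. Suppose that $\|\bar z_k\|\to\infty$ along a subsequence. Along a further subsequence, $\bar z_k/\|\bar z_k\|$ and $\bar v_k/\|\bar z_k\|$ tend to the same unit vector $v$. Then $v\in\partial^\infty h(x^*)$, $v\ge0$ and $x^*_iv_i=0$ for all $i$, which contradicts the CQ.
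\end{proof}

The hypothesis of part 1 follows from the subgradient assumption of \cite[Section~5.3]{LO} when the model of $h$ is exact. Inexact models $\psi(s;x)$ of $h(x+s)$, as in \cite{LO}, can also be used in Algorithm~\ref{alg:cauchy} and in $m$. Suppose that $\psi(\cdot;x)$ is proper, lsc and prox-bounded, that $\psi(0;x)=h(x)$, and that $h(x+s)\le\psi(s;x)+c\|s\|^2$ with $c\ge0$. The same proofs then give Theorem~\ref{thm:main} with $\Lambda_k+2c$ in place of $\Lambda_k$, and with $\bar v_K$ a subgradient of the model.

\subsection{Number of proximal evaluations}

We first consider uniformly continuous regularizers.

\begin{problemassumption}\label{asm:modulus}
There is $G_f\ge0$ such that $\nabla f(x)\le G_fe$ whenever $x>0$ and $F(x)\le F(x_0)$. The function $h$ is finite, and there is an increasing bijection $\omega$ of $[0,\infty)$ such that $|h(x+te_i)-h(x)|\le\omega(|t|)$ for all $x\in\R^n$, $t\in\R$ and $i$.
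\end{problemassumption}

The condition on $f$ holds if the level set is bounded. The condition on $h$ covers nonseparable regularizers such as $\|x\|_1-\|x\|$, with $\omega(s)=2s$, and $\sum_g\|x_g\|^p$ over disjoint groups for $0<p\le1$, with $\omega(s)=s^p$. The algorithm does not need to know $G_f$ or $\omega$.

The proof below does not keep the iterates away from the boundary. It shows instead that a call made very close to the boundary gains a fixed multiple of $\mu$.

\begin{theorem}\label{thm:upper-mod}
In the setting of Theorem~\ref{thm:main}, let Problem Assumption~\ref{asm:modulus} hold, and set
\[
 \sigma:=\omega^{-1}(\mu_K/256),\qquad Z:=\mu_K/\sigma+G_f+\mu_0/r+\eps_0 .
\]
The number of calls needed to produce $\bar x_K$ is at most
\[
 \frac{3072\,Z^2D}{\mu_K\,\eps_K^2}+64\alpha Z^2\sum_{k=0}^K\frac1{\mu_k}+\log_2\frac{2Z}{\eps_0}+T .
\]
\end{theorem}

\begin{proof}
Consider a call in outer iteration $k\le K$. Splitting a segment into pieces of length at most $\sigma$ shows that
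\[
 |h(x+te_i)-h(x)|\le|t|\mu_K/\sigma+\mu/256\quad\text{for all }x,\ t\text{ and }i.
\]
In particular, $|h|$ grows at most linearly, so $w$ exists. Let $d:=w-y$. Comparing $w$ with $w+te_i$, $t>0$, in the proximal problem, and using \eqref{eq:z} and \eqref{eq:telescope}, we get
\[
 0\le t(Z-\mu/y_i)+\mu/256+(2td_i+t^2)/(2\nu).
\]
We take $t=a/32$ and use $\nu\mu\le a^2/8$ to obtain
\begin{equation}\label{eq:di}
 d_i\ge\nu(\mu/y_i-Z)-a/32\qquad(i=1,\dots,n).
\end{equation}
If $\zeta\ge Z$, then $a\le\mu/Z$ and $\nu Z\le a/8$. In that case \eqref{eq:di} gives $w_i\ge a-a/8-a/32>a/2$, and the call is not rejected. Thus $\zeta\le2Z$ throughout, and at most $\log_2(2Z/\eps_0)$ calls are rejected.

We claim that each intermediate call increases $\xi$ by at least $\mu\eps^2/(512Z^2)$. Recall that it has $\nu=a^2/(8\mu)$. If $a\ge\mu/(2Z)$, then $\nu\ge\mu/(32Z^2)$ and the claim follows from Lemma~\ref{lem:cauchy}. Otherwise $a<\mu/\zeta$, so $a=y_i$ for some $i$, and \eqref{eq:di} gives
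\[
 d_i\ge\nu\mu/(2a)-a/32=a/32.
\]
The increase is then at least $d_i^2/(4\nu)\ge\mu/512$. This proves the claim because $\eps\le Z$.

By part 2 of Lemma~\ref{lem:cauchy}, iteration $(k,j)$ makes at most $32Z^2\Delta_{k,j}/(\mu_k\eps_k)$ intermediate calls. It makes exactly one call that returns. We sum using \eqref{eq:inner} and \eqref{eq:telescope}.
\end{proof}

Without continuity, the count may be exponential, but it is still independent of $n$.

\begin{theorem}\label{thm:upper-lsc}
In the setting of Theorem~\ref{thm:main}, let $f,h\ge0$ on $\R^n$ and $F(x_0)\le F_0$. Take $K=0$, $\mu=\mu_0$ and $\eps=\eps_0$, and set
\[
 E:=F_0+\tfrac18L\alpha^2\eps^2,\qquad\kappa:=r\exp(-1-E/\mu),\qquad V:=\frac{8\eps^2}\mu+\frac{8(8E+\mu+Lr^2)}{\kappa^2}.
\]
The number of calls needed to produce $\bar x_0$ is at most
\[
 V(2\alpha+96D\eps^{-2})+\tfrac12\log_2\big(\mu V/(8\eps^2)\big)+T.
\]
For $\mu=\eps\le1$, this is $O(\eps^{-2}\exp(2F_0/\eps))$, with a constant that depends only on $F_0$, $L$, $M_0$, $r$ and $\alpha$.
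\end{theorem}

\begin{proof}
By part 2 of Lemma~\ref{lem:cauchy}, $\xi(y)\ge0$ and $0\le f(y)\le f(x)+\nabla f(x)^T(y-x)+L\Delta^2/8$. Therefore
\[
 (\phi_\mu+h)(y)\le\Phi_\mu(x)+L\Delta^2/8\le E.
\]
On $(0,1]$, we have $\beta(t)\ge-1-\log t$ and $\beta(t)\ge(1-t)^2/2$. The first inequality gives $\min_iy_i\ge\kappa$. The second, together with $z_\mu(y)_i=\mu(1-y_i/r)_+/y_i$, gives $\|z_\mu(y)\|\le\sqrt{2\mu E}/\kappa$. Because $f\ge0$, we also have $\|\nabla f(x)\|^2\le2Lf(x)\le2LE$.

Since $h\ge0$, $w$ always exists, and a rejected call has $\|w-y\|>\kappa/2$. For such a call, we divide \eqref{eq:prox-ineq} by $\|w-y\|^2/2$ and use $\kappa\le r$ to get
\[
 \frac{8\zeta^2}\mu\le\frac1\nu\le\frac{8E+4\sqrt{2\mu E}+4r\sqrt{2LE}}{\kappa^2}\le\frac{2(8E+\mu+Lr^2)}{\kappa^2}.
\]
Hence $8\zeta^2/\mu\le V$ throughout, and the logarithmic term bounds the number of rejected calls. An intermediate call has $1/\nu\le\max(8\zeta^2/\mu,\,8\mu/\kappa^2)\le V$. By Lemma~\ref{lem:cauchy}, iteration $j$ makes at most $V\Delta_{0,j}/\eps$ intermediate calls. We conclude with \eqref{eq:inner}.
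\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, $f=0$, and the auxiliary notation of Section~\ref{sec:barrier} is no longer in use. An \emph{algorithm} is any measurable, possibly randomized, rule that makes calls and then outputs a point. In a call, it chooses any $x\in\R^n$ and any $\nu>0$, and receives $h(x)$, $\partial h(x)$ and $\prox_{\nu h}(x)$. Queries may be infeasible, and projections onto the orthant are free. The model therefore includes penalty, augmented Lagrangian and splitting methods.

\subsection{A chain with adjustable width}

Fix an integer $N\ge3$ and orthonormal vectors $q_1,\dots,q_N\in\R^d$. Let
\[
 A:=4(1+\log N),\qquad R:=1000N,\qquad\varrho(u):=\sqrt{R^2+\|u\|^2}-R .
\]
For a \emph{width} $\gamma\in[1,\infty]$, a point $u\in\R^d$ and $1\le i\le k\le N$, define
\[
 b_{k,i}:=\gamma+\frac{k-i}A+\frac{\|u\|^2}{R^2},\qquad\theta_{k,i}:=\frac{|q_i^Tu|}{\sqrt{b_{k,i}}},\qquad\pi_{k,i}:=(1-\theta_{k,i})_+,
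\]
where $\theta_{k,i}=0$ if $\gamma=\infty$. With $c_{k,k}:=\frac12$ and $c_{k,i}:=2$ for $i<k$, set
\[
 C_k(\gamma,u):=-k+\sum_{i=1}^kc_{k,i}\,\pi_{k,i}^2,\qquad C:=\min_{1\le k\le N}C_k .
\]
An index that attains the minimum is \emph{active}. The term $(k-i)/A$ keeps the Lipschitz constant logarithmic in $N$, because
\begin{equation}\label{eq:S}
 \sum_{i=1}^k\frac1{b_{k,i}}\le\sum_{l=0}^{N-1}\frac A{1+l}\le A(1+\log N)=\frac{A^2}4 .
\end{equation}

\begin{lemma}\label{lem:chain}
The function $C$ has the following properties.
\begin{enumerate}
\item $-N\le C\le0$. For finite $\gamma$, each $C_k$ is differentiable in $\gamma$ with $0\le\partial_\gamma C_k\le A^2/8$, and $\varrho+C(\gamma,\cdot)$ is $3A$-Lipschitz.
\item If $k\ge2$, $\theta_{k,k}\le\frac14$ and $\theta_{k,k-1}\le\frac14$, then $k$ is not active.
\item Let $\gamma$ be finite, let $k$ be active at $u$, and let $v\in\hpartial(\varrho+C(\gamma,\cdot))(u)$. Then $v=\sum_{i\le k}g_iq_i+\lambda u$ with $\lambda\ge0$ and $|g_i|\le4/\sqrt{b_{k,k}}$.
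\item If, in part 3, $\gamma\le2$ and $k<N$, then $\|v\|\ge0.15$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parts 1 and 3.} The bounds on $C$ follow from $C_k\ge-k$ and $C_1\le-\frac12$. Since $\theta_{k,i}\pi_{k,i}\le\frac14$,
\[
 0\le\partial_\gamma C_k=\sum_{i\le k}\frac{c_{k,i}\theta_{k,i}\pi_{k,i}}{b_{k,i}}\le\frac12\sum_{i\le k}\frac1{b_{k,i}}\le\frac{A^2}8 .
\]
Fix $u$, and replace each $|q_i^T\cdot|$ in $C_k$ by the linear function $\pm q_i^T\cdot$ that agrees with it at $u$. This gives a continuously differentiable majorant of $\varrho+C_k(\gamma,\cdot)$ that is exact at $u$. Its gradient at $u$ is $\sum_{i\le k}g_iq_i+\lambda u$, where
\begin{equation}\label{eq:grad}
 |g_i|=\frac{2c_{k,i}\pi_{k,i}}{\sqrt{b_{k,i}}},\qquad\lambda=\frac1{\sqrt{R^2+\|u\|^2}}+\frac2{R^2}\,\partial_\gamma C_k .
\end{equation}
Part 3 follows from \eqref{eq:touch}. By \eqref{eq:S}, $\|g\|\le2A$. In addition,
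\[
 \lambda\le\frac1R+\frac N{R^2}\le\frac2R,\qquad\lambda\|u\|\le1+\frac{N\|u\|}{R^2+\|u\|^2}\le2.
\]
Off the hyperplanes $q_i^Tu=0$, the locally Lipschitz function $\varrho+C_k(\gamma,\cdot)$ thus has a gradient of norm at most $2A+2\le3A$. It is therefore $3A$-Lipschitz, and so is the minimum over $k$.

\emph{Part 2.} Since $\pi_{k,i}\ge\pi_{k-1,i}$ for $i<k$,
\[
 C_k-C_{k-1}\ge-1+\tfrac12\pi_{k,k}^2+\tfrac32\pi_{k,k-1}^2\ge-1+2\cdot\tfrac9{16}>0 .
\]

\emph{Part 4.} By \eqref{eq:grad}, $|g_i\,q_i^Tu|=2c_{k,i}\theta_{k,i}\pi_{k,i}\le1$. Hence
\[
 \|v\|^2\ge\|g\|^2+\lambda^2\|u\|^2-2\lambda N\ge\|g\|^2+\lambda^2\|u\|^2-0.004 .
\]
If $\|u\|\ge R$, then $\lambda^2\|u\|^2\ge\frac12$ and we are done. Otherwise $b_{k,k}\le3$. As $\frac1{36}-0.004>0.15^2$, it suffices to show that $\|g\|\ge\frac16$.

From $b_{k+1,i}=b_{k,i}+1/A$, we get $\theta_{k+1,i}\ge\theta_{k,i}(1-1/(2Ab_{k,i}))$, and therefore $\pi_{k+1,i}\le\pi_{k,i}+1/(2Ab_{k,i})$. By \eqref{eq:grad}, $\pi_{k,i}\le|g_i|\sqrt{b_{k,i}}$. Because $k$ is active,
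\begin{align*}
 0\le C_{k+1}-C_k&=-1+\tfrac12\pi_{k+1,k+1}^2+\tfrac32\pi_{k,k}^2+2\sum_{i\le k}(\pi_{k+1,i}^2-\pi_{k,i}^2)\\
 &\le-\frac12+\frac92\|g\|^2+\frac2A\sum_{i\le k}\frac{|g_i|}{\sqrt{b_{k,i}}}+\frac1{2A^2}\sum_{i\le k}\frac1{b_{k,i}^2}\\
 &\le-\frac38+\frac92\|g\|^2+\|g\| ,
\end{align*}
where the last step uses the Cauchy--Schwarz inequality and \eqref{eq:S}. The final expression is negative if $\|g\|\le\frac16$.
\end{proof}

\subsection{Hiding the chain from the proximal operator}

Let $n=2d+1$ and write $x=(t,x^+,x^-)\in\R\times\R^d\times\R^d$. For $\delta>0$, set $\ell:=\delta/(10\eps_d)$ and $u(x):=(x^+-x^-)/(\sqrt2\,\ell)$. Given $\vartheta:\R\to\R$ and $\gamma:\R\to[1,\infty]$, define
\begin{equation}\label{eq:hard}
 h(x):=\vartheta(t)+\delta\,\varrho(u(x))+\delta\,C(\gamma(t),u(x)).
\end{equation}
Condition (H2) below confines approximate KKT points to the strip $t<t_0$. Condition (H3) says that a proximal step of length $\nu$ can only land where the width is at least proportional to $\nu$.

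\begin{proposition}\label{prop:hide}
Let $t_0>0$. Suppose that the following hold for every choice of $q_1,\dots,q_N$.
\begin{enumerate}
\item[\rm(H1)] The function $h$ is lsc, and $\vartheta(t)\ge-c(1+|t|)$ for some constant $c$.
\item[\rm(H2)] We have $\gamma\le2$ on $(-t_0,t_0)$. On $(0,\infty)$, $\vartheta$ and $\gamma$ are finite and continuously differentiable, with $\gamma'\ge0$. For $t\ge t_0$, $t(\vartheta'(t)-\eps_d)>\eps_p$.
\item[\rm(H3)] For all $u$, $t$ and $\nu>0$, if $H:=\vartheta+\delta\,C(\gamma(\cdot),u)$ satisfies
\begin{equation}\label{eq:three}
 H(t+s)+H(t-s)-2H(t)\ge-s^2/\nu\quad\text{for all }s>0,
\end{equation}
then $\nu\le\delta\gamma(t)/(2000\,\eps_d^2)$.
\end{enumerate}
Let $d=N+10(40RN)^2$. For every algorithm that makes at most $N-2$ calls, there are $q_1,\dots,q_N$ such that, with probability at least $9/10$, its output is not an $(\eps_p,\eps_d)$-KKT point.
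\end{proposition}

\begin{proof}
Let $\eta:=1/(40R)$. Say that $x$ is \emph{$j$-blind} if $|q_i^Tu(x)|\le\eta\|u(x)\|$ for all $i\ge j$. Let $h_j$ be \eqref{eq:hard} with $C$ replaced by $\min_{k\le j}C_k$. Then $h\le h_j$, and $h_j$ depends only on $q_1,\dots,q_j$.

\emph{Step 1: near a $j$-blind point, no index $k>j$ is active.} Whatever the width, $\theta_{k,i}\le|q_i^Tu|/\sqrt{1+\|u\|^2/R^2}$. For $i\ge j$, this bound is at most $\eta R=\frac1{40}$ at the point, and so at most $\frac14$ nearby. Part 2 of Lemma~\ref{lem:chain} applies. In particular, $h=h_j$ near the point.

\emph{Step 2: if $x'$ is $j$-blind, then $\prox_{\nu h}(x')=\prox_{\nu h_j}(x')$ for all $\nu>0$.} The first set is nonempty by (H1). Since $h\le h_j$, it suffices to show that no $k>j$ is active at any $x\in\prox_{\nu h}(x')$. Suppose that one is, and write $u=u(x)$ and $u'=u(x')$. Part 2 of Lemma~\ref{lem:chain} shows that $\gamma(t)$ is finite.

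The coordinates $(t,\ell u,(x^++x^-)/\sqrt2)$ are orthonormal. Minimality of $x$ with respect to $t$ gives \eqref{eq:three}, so (H3) yields
\[
 \tilde\nu:=\nu\delta/\ell^2\le\gamma(t)/20\le b_{k,k}/20.
\]
Minimality with respect to $u$ shows that $(u'-u)/\tilde\nu$ is a Fr\'echet subgradient of $\varrho+C(\gamma(t),\cdot)$ at $u$. By part 3 of Lemma~\ref{lem:chain},
\[
 u'=(1+\tilde\nu\lambda)u+\tilde\nu\sum_{i\le k}g_iq_i,\qquad\tilde\nu|g_i|\le\sqrt{b_{k,k}}/5 .
\]
For $j\le i\le k$, blindness gives
\[
 (1+\tilde\nu\lambda)|q_i^Tu|\le\eta\|u'\|+\tilde\nu|g_i|\le\eta(1+\tilde\nu\lambda)\|u\|+\eta\tilde\nu\|g\|+\tilde\nu|g_i| .
\]
We have $\lambda\ge0$, $\|u\|\le R\sqrt{b_{k,k}}$ and $b_{k,i}\ge b_{k,k}$. Hence $\theta_{k,i}\le\eta R+\eta\sqrt N+\frac15\le\frac14$. This holds for $i=k-1$ and $i=k$, which contradicts part 2 of Lemma~\ref{lem:chain}.

\emph{Step 3: an $(N-1)$-blind point is not an $(\eps_p,\eps_d)$-KKT point.} Suppose that such a point $x\ge0$ satisfies Definition~\ref{def:kkt} with $z$ and $v$.

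Let first $t\ge t_0$. By \eqref{eq:touch}, (H2) and $\partial_\gamma C_k\ge0$, the first component of a Fr\'echet subgradient at a nearby point is at least the value of $\vartheta'$ there. Thus $v_1\ge\vartheta'(t)$, and $tz_1\ge t(\vartheta'(t)-\eps_d)>\eps_p$, a contradiction.

Let now $0\le t<t_0$. By Step 1 and part 4 of Lemma~\ref{lem:chain}, each Fr\'echet subgradient at a nearby point has the form $(v_1,v',-v')$ with
\[
 \|v'\|\ge0.15\,\delta/(\sqrt2\,\ell)=1.5\,\eps_d/\sqrt2 .
\]
The same then holds for $v$. As $z\ge0$, the negative components of $v$ alone give $\|v-z\|\ge\|v'\|>\eps_d$, a contradiction.

\emph{Step 4: random directions.} Draw $(q_1,\dots,q_N)$ uniformly among orthonormal families. We may assume that the algorithm makes exactly $N-2$ calls. Simulate it by answering its $j$-th call with $h_j$ in place of $h$. Let $x^1,\dots,x^{N-2}$ be the query points and $x^{N-1}$ the output.

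The point $x^j$ depends only on $q_1,\dots,q_{j-1}$ and the random seed. Given those, each $q_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence $(q_i^Tu(x^j))^2$ has conditional mean at most $\|u(x^j)\|^2/(d-N)$. By Markov's inequality and a union bound, with probability at least
\[
 1-\frac{N^2}{\eta^2(d-N)}=\frac9{10},
\]
every $x^j$ is $j$-blind. On that event, Steps 1 and 2 show by induction that the simulation coincides with the run on $h$. By Step 3, the output is then not an $(\eps_p,\eps_d)$-KKT point. Averaging yields a fixed family with the same property.
\end{proof}

\subsection{Sharpness of the upper bounds}

Consider a concave modulus $\omega$ that is continuously differentiable on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:omega}
 \omega(s)\ge Gs\quad\text{and}\quad s\,\omega'(s)\ge p\,\omega(s)\qquad(s>0)
\end{equation}
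for some $G>0$ and $p\in(0,1]$. Examples are $Gs$, with $p=1$, and $G(s^p+s)$. Concavity and \eqref{eq:omega} imply that $\omega'\ge G$, and that $\lambda^p\omega(s)\le\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$.

\begin{theorem}\label{thm:lower-mod}
Let $\omega$ be as above, and let $D,r,\eps_p,\eps_d>0$ with $\omega(r)\le D$. Set
\[
 \Gamma:=16^{1/p},\qquad t_0:=\omega^{-1}(128\eps_p/p),\qquad N:=\Big\lfloor\frac{D\,\eps_p}{2000\,p\,\Gamma^2\,t_0^2\,\eps_d^2}\Big\rfloor ,
\]
and suppose that $N\ge3$ and $8192\,\Gamma(1+\log N)\,\eps_d\le G$. Then there is a dimension $n$ with the following property. For every algorithm that makes at most $N-2$ calls, there is $h:\R^n\to\R$ with
\[
 |h(x)-h(x')|\le\omega(\|x-x'\|)\ \text{ for all }x,x',\qquad h(re)-\inf_{x\ge0}h(x)\le D,
\]
on which the output fails to be an $(\eps_p,\eps_d)$-KKT point with probability at least $9/10$.
\end{theorem}

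\begin{proof}
Let $\tau(s):=s^2/\omega(s)$ and $\tau(0):=0$. The function $\tau$ is continuous, $0\le\tau'(s)\le2s/\omega(s)\le2/G$, and $\tau(\Gamma s)\le\Gamma^2\tau(s)$. In \eqref{eq:hard}, take
\[
 \vartheta(t):=\begin{cases}\omega(t)/32&\text{if }t\ge0,\\-\omega(-t)/4&\text{if }t<0,\end{cases}\qquad
 \gamma(t):=1+\frac{\tau(|t|)}{\tau(t_0)},\qquad\delta:=128000\,\Gamma^2\tau(t_0)\,\eps_d^2 .
\]
Then $N=\lfloor D/(2\delta)\rfloor$, and the hypothesis reads $2048\,\Gamma A\eps_d\le G$.

By part 1 of Lemma~\ref{lem:chain}, the term $\delta(\varrho+C)$ of $h$ is Lipschitz in $t$ with constant
\[
 \frac{\delta A^2}{4G\tau(t_0)}=\frac{32000\,\Gamma^2A^2\eps_d^2}G\le\frac G{128}.
\]
It is Lipschitz in $(x^+,x^-)$ with constant $30A\eps_d\le G/128$. Moreover, $|\vartheta(t)-\vartheta(t')|\le\frac9{32}\omega(|t-t'|)$ because $\omega$ is increasing and subadditive. Thus $h$ has modulus $\omega$, and (H1) holds. The gap is at most $D$ because $h(re)\le\omega(r)/32$, and $h\ge-N\delta\ge-D/2$ on the orthant.

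For $t\ge t_0$, we have $\vartheta'(t)\ge G/32\ge2\eps_d$. Therefore
\[
 t(\vartheta'(t)-\eps_d)\ge t\omega'(t)/64\ge p\,\omega(t_0)/64=2\eps_p.
\]
The other parts of (H2) follow from the properties of $\tau$.

To verify (H3), let $s>\Gamma|t|$. Then
\[
 \vartheta(t+s)+\vartheta(t-s)-2\vartheta(t)\le\frac{\omega(2s)-8\omega(s/2)+16\omega(s/\Gamma)}{32}\le\frac{(2-4+1)\,\omega(s)}{32}=-\frac{\omega(s)}{32}.
\]
The term $\delta C$ adds at most $2sG/128\le\omega(s)/64$ to this second difference. Hence \eqref{eq:three} implies $\nu\le64\tau(s)$. Letting $s$ decrease to $\Gamma|t|$ gives
\[
 \nu\le64\Gamma^2\tau(|t|)\le64\Gamma^2\tau(t_0)\gamma(t)=\delta\gamma(t)/(2000\eps_d^2).
\]
Proposition~\ref{prop:hide} completes the proof.
\end{proof}

We compare this bound with Theorem~\ref{thm:upper-mod} for $K=0$, $\mu_0=\eps_p$ and $\eps_0=\eps_d$. Fix $\omega$ and the other constants, and let both tolerances tend to zero with $\eps_d\log(1/\eps_p)\to0$. With $\sigma=\omega^{-1}(\eps_p/256)$, condition \eqref{eq:omega} gives
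\[
 \sigma\le t_0\le(2^{15}/p)^{1/p}\sigma,\qquad\eps_p/\sigma\ge256G,\qquad\log N=O\big(\log(1/\eps_p)+\log(1/\eps_d)\big).
\]
So the hypotheses of Theorem~\ref{thm:lower-mod} eventually hold, and $Z=O(\eps_p/\sigma)$. The optimal number of calls is therefore
\[
 \Theta\Big(\frac{D\,\eps_p}{\eps_d^2\;\omega^{-1}(\eps_p)^2}\Big),
\]
and Algorithm~\ref{alg:main} attains it. The order is $\eps_p^{-1}\eps_d^{-2}$ for $\omega(s)=Gs$, and $\eps_p^{1-2/p}\eps_d^{-2}$ for $\omega(s)=G(s^p+s)$.

The exponent in Theorem~\ref{thm:upper-lsc} is also sharp, including the factor $2$.

\begin{theorem}\label{thm:lower-lsc}
Let $0<\eps\le F_0/15$ and $N:=\lfloor\exp(2F_0/\eps-27)\rfloor$. There is a dimension $n$ with the following property. For every algorithm that makes at most $N-2$ calls, there is an lsc function $h:\R^n\to[0,\infty)$ with $h(e)\le F_0$ on which the output fails to be an $(\eps,\eps)$-KKT point with probability at least $9/10$.
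\end{theorem}

\begin{proof}
Let $t_0:=\exp(9-F_0/\eps)\le1$ and $\delta:=\eps/N$. Then $N\ge3$, $8000Nt_0^2\le1$ and $-\eps\le\delta C\le0$. For $t\le-t_0$, set $\vartheta(t):=-3\eps$ and $\gamma(t):=\infty$. For $t>-t_0$, set
\[
 \gamma(t):=1+\frac{(t+t_0)^2}{4t_0^2},\qquad
 \vartheta(t):=2\eps(t+t_0)+\eps\cdot\begin{cases}1+t/t_0&\text{if }t\le t_0,\\2+\log(t/t_0)&\text{if }t\ge t_0.\end{cases}
\]
On the closed half-space $t\le-t_0$, we have $h=\delta\varrho-3\eps-\delta/2$. On its complement, $h$ is continuous and $h\ge\delta\varrho-\eps$. So $h$ is lsc and (H1) holds. Condition (H2) holds because $t(\vartheta'(t)-\eps)=\eps t+\eps$ for $t\ge t_0$.

Condition (H3) is trivial for $t\le-t_0$. For $t>-t_0$, take $s=t+t_0$. The function $\vartheta$ is concave on $(-t_0,\infty)$ and tends to $0$ at $-t_0$, so $\vartheta(t+s)\le2\vartheta(t)$. The left-hand side of \eqref{eq:three} is therefore at most $-3\eps+2\eps=-\eps$, and
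\[
 \nu\le\frac{s^2}\eps\le\frac{4t_0^2\gamma(t)}\eps\le\frac{\gamma(t)}{2000N\eps}=\frac{\delta\gamma(t)}{2000\eps^2}.
\]
Thus Proposition~\ref{prop:hide} applies.

Finally, add the constant $3\eps+\delta/2$ to $h$, which makes it nonnegative. Since $u(e)=0$ and $C(\gamma,0)=-\frac12$, the new value at $e$ is
\[
 \vartheta(1)+3\eps\le\eps(4+2+F_0/\eps-9)+3\eps=F_0.\qedhere
\]
\end{proof}

\section{Discussion and future work}

We have replaced the conditional convergence theorem of \cite{LO} by a complexity bound that holds for every prox-bounded lsc regularizer. The number of objective and gradient evaluations has the same order as in smooth unconstrained optimization. The number of proximal evaluations is governed by the continuity of $h$, and the barrier method attains the optimal exponent in each class considered.

The lower bounds measure the cost of accessing $h$ and the bounds separately. They do not apply to an oracle that combines the two. Indeed, when $f=0$, any point of $\prox_{\nu(h+\phi_\mu)}(x_0)$ is a $(\mu,\sqrt{2D/\nu})$-KKT point. For separable $h$, that operator reduces to $n$ scalar problems, so the proximal counts are mainly of interest for nonseparable regularizers.

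Our results concern Algorithm~\ref{alg:main}, and we claim no rate for RIPM in its original form. We have not tuned the constants or carried out numerical experiments. The hard instances are nonconvex and high-dimensional, so the lower bounds say nothing about convex $h$ or fixed $n$. It remains open whether the factor $\eps^{-2}$ between Theorems~\ref{thm:upper-lsc} and~\ref{thm:lower-lsc} can be removed, and how the results extend to nonlinear constraints.

\end{document}
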